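\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\qed}{\phantom{.} \hfill $\square$}

\begin{document}

\title{A Short Proof of the Bravyi-Terhal Bound\\ for Arbitrary Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the Bravyi-Terhal bound for lattice quotients, due to Arnault, Gaborit, Rozendaal, Saussay and Zémor. Place $m$ qubits on each of the $n$ vertices of a finite quotient $\Z^D/\Lambda$, and take a stabilizer code on these qubits that has at least one logical qubit and whose generators each fit in a Euclidean ball of radius $\rho$. We show that its minimum distance satisfies $d < m\sqrt{\gamma_D}(1+4\rho)n^{\frac{D-1}{D}}$, where $\gamma_D$ is Hermite's constant. The original theorem has $\sqrt{D}+4\rho$ in place of $1+4\rho$ and requires $n$ to be large, so it follows at once. The proof assigns heights to the qubits by means of a short vector of the dual lattice, and then cleans a single logical operator on a single region. The same improvement carries over to the bound for Abelian Two-Block Group Algebra (2BGA) codes.
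\end{abstract}


\section{Introduction}

\subsection{Motivations}

Many of the best short quantum LDPC codes have checks that are local on a torus with twisted boundary conditions. This is the case for the Bivariate Bicycle codes of \cite{BCG24} and, if the dimension of the torus is allowed to depend on the check weight, for Abelian Two-Block Group Algebra (2BGA) codes in general \cite{LP24, AGRSZ25}. Locality restricts the minimum distance. To use this restriction on such families, one needs a bound that is uniform over all the ways of twisting the torus. Such a bound is known, and the purpose of this paper is to derive it from two short and elementary lemmas.

\subsection{Previous results}

Bravyi and Terhal \cite{BT09} proved that $d \leq rL^{D-1}$ for a stabilizer code on $\{1,\ldots,L\}^D$ or $(\Z/L\Z)^D$ whose generators fit in cubes of side $r$, provided $L \geq 2(r-1)^2$. They cut the lattice into an even number of strips, remove a logical operator from every second strip with their Cleaning Lemma, and split what is left into pieces. Another technique, which enlarges a correctable region step by step, goes back to Bravyi, Poulin and Terhal \cite{BPT10} and is developed in \cite{B11, BK22}. Haah's notes \cite[Section III.A]{H16} present both arguments in dimension one. Wang and Pryadko \cite{WP22} applied the Bravyi-Terhal bound to Generalised Bicycle codes.

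Arnault, Gaborit, Rozendaal, Saussay and Zémor \cite[Theorem 3.6]{AGRSZ25} treated an arbitrary quotient $\Z^D/\Lambda$ with $n$ vertices, $m$ qubits per vertex, and generators contained in balls of radius $\rho$. Writing $\gamma_D$ for Hermite's constant, their theorem reads
\begin{equation}
\label{eq:AGRSZ}
d < m\sqrt{\gamma_D}\,(\sqrt{D}+4\rho)\,n^{\frac{D-1}{D}} \qquad \text{provided that} \qquad n^{1/D} \geq 8\rho\sqrt{\gamma_D}.
\end{equation}
Their proof builds an adapted basis of $\Lambda$ using Rankin's constants, tunes the number and the width of a family of parallelotopes, runs the strip argument of \cite{BT09}, and bounds the number of integral points of a parallelotope by a volume. We know of no other proof of \eqref{eq:AGRSZ}. For the special case of toric codes on twisted tori, Zou \cite{Z26} has recently obtained distance bounds by applying packing estimates to $\Lambda$ and to its dual.

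\subsection{Contributions}

We prove that, in the same setting and for every $n$, a code with at least one logical qubit satisfies
\[ d < m\sqrt{\gamma_D}\,(1+4\rho)\,n^{\frac{D-1}{D}}. \]
This is Theorem~\ref{thm:main}, and it contains \eqref{eq:AGRSZ} since $1 \leq \sqrt{D}$. Our main point is the brevity of the proof. It involves no adapted basis, Rankin constant, partition into strips or volume estimate. Beyond basic linear algebra and group theory, it relies only on the definition of $\gamma_D$. In particular, the one cleaning step that we need is proved on the spot.

As a consequence, an Abelian 2BGA code of length $2n$ with two non-zero blocks, generators of weight $w \geq 3$ and at least one logical qubit has $d < 10\sqrt{\gamma_D}\,n^{\frac{D-1}{D}}$, where $D = w-2$. In \cite[Theorem 4.1]{AGRSZ25} the factor $10$ is $2(\sqrt{D}+4)$, and $n^{1/D} \geq 8\sqrt{\gamma_D}$ is assumed.

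\subsection{High-level overview of Theorem~\ref{thm:main}}

Suppose first that the qubits have real heights, and that each generator spans a height of at most $\delta$. Take a non-trivial logical operator whose highest qubit is as low as possible, say at height $t$. No non-trivial logical operator lives at heights $\leq t-\delta$, so ours can be cleaned from there, and the generators used for this do not reach above $t$. The result lies between the heights $t-\delta$ and $t$.

It remains to find good heights. A vector of the dual lattice defines a group homomorphism from $\Z^D/\Lambda$ to the circle $\R/\Z$. We let the height of a vertex be the distance from its image to a fixed point of the circle. This folds the circle onto a segment, so periodicity plays no further role. The fibres of a homomorphism all have the same size, which makes it easy to count the vertices in a range of heights.

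Several ingredients are borrowed. The conclusion of the first step is a form of \cite[Proposition 1]{BT09}, and the orthogonality computation in its proof is the one behind the Cleaning Lemma \cite[Lemma 1]{BT09}. Choosing a lowest operator is a one-sided version of the growth argument of \cite{BPT10, H16}, and Bravyi and Terhal also use an extremal region in their treatment of subsystem codes. A shortest dual vector is normal to the hyperplane selected in \cite{AGRSZ25}, so we slice in the same direction as that paper does. Folding a cycle onto a path is folklore. What we add is the observation that, put together in this way, these ideas make the remaining steps unnecessary.

\subsection{Organisation of the paper}

Section~\ref{sec:codes} fixes the notation for stabilizer codes and Abelian 2BGA codes. Section~\ref{sec:BT} contains the main theorem and its proof. Section~\ref{sec:2BGA} gives the application to Abelian 2BGA codes.


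\section{Stabilizer and Abelian Two-Block Group Algebra Codes}
\label{sec:codes}

\subsection{Stabilizer codes}

Up to phases, Pauli operators on $N$ qubits are vectors of $V = (\F_2^2)^N$, with one pair of bits per qubit. The support of a vector is the set of qubits where its pair is non-zero, and its weight is the size of its support. Two operators commute exactly when they are orthogonal for the form
\[ \omega(x,y) = \sum_{i=1}^N (x_{i,1}\,y_{i,2} + x_{i,2}\,y_{i,1}). \]
A stabilizer code is given by pairwise orthogonal generators, whose span we denote by $S$. The \textit{non-trivial logical operators} are the elements of $S^\perp \setminus S$, and the minimum distance $d$ is the least weight of one of them. They exist precisely when the number $k = N - \dim S$ of logical qubits is positive, which is implicit in any bound on $d$.

For a set $M$ of qubits, let $V_M$ be the space of vectors supported in $M$, and let $x|_M \in V_M$ be the vector obtained from $x$ by setting the pairs outside $M$ to zero. Then
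\begin{equation}
\label{eq:restriction}
\omega(x|_M, y) = \omega(x,y) \qquad \text{for all } x \in V, \ y \in V_M.
\end{equation}
The form $\omega$ is non-degenerate on $V_M$. Hence every subspace of $V_M$ equals its double orthogonal, when orthogonals are taken inside $V_M$.

\subsection{Abelian 2BGA codes}

This subsection is needed only in Section~\ref{sec:2BGA}. Let $G$ be an abelian group of order $n$, written additively, and let $A, B \subseteq G$ be the supports of two elements of $\F_2[G]$. Let $\bA$ be the binary matrix indexed by $G$ with $\bA_{g,g'} = 1$ exactly when $g - g' \in A$, and define $\bB$ from $B$ in the same way. The associated 2BGA code \cite{LP24} has the rows of $\bH_X = [\bA | \bB]$ as $X$-generators and those of $\bH_Z = [\bB^\intercal | \bA^\intercal]$ as $Z$-generators.

Thus each $g \in G$ labels a left qubit, a right qubit, and a generator of each type. The $X$-generator $g$ acts on the left qubits $g-A$ and the right qubits $g-B$. The $Z$-generator $g$ acts on the left qubits $g+B$ and the right qubits $g+A$. All generators have weight $w = |A|+|B|$.


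\section{Bravyi-Terhal bound}
\label{sec:BT}

\subsection{Lattices and the Hermite constant}

We write $\langle \cdot,\cdot \rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. By definition, the Hermite constant $\gamma_D$ is the least number such that every full-rank lattice $L \subset \R^D$ contains a non-zero vector of norm at most $\sqrt{\gamma_D}\,\det(L)^{1/D}$.

Let $\Lambda = \bM\Z^D$ be a sublattice of $\Z^D$ of finite index $n = |\det \bM|$. Its dual lattice
\[ \Lambda^* = \{ u \in \R^D \mid \langle u,\lambda \rangle \in \Z \text{ for all } \lambda \in \Lambda \} = (\bM^\intercal)^{-1}\Z^D \]
has determinant $1/n$. Therefore
\begin{equation}
\label{eq:hermite}
\text{there exists } u \in \Lambda^* \text{ with } 0 < \|u\| \leq \sqrt{\gamma_D}\; n^{-1/D}.
\end{equation}
Balls and distances in $\R^D/\Lambda$ refer to the metric $\dist(v,v') = \min_{\lambda \in \Lambda} \|v - v' - \lambda\|$.

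\subsection{Geometrically-local codes}

\begin{theorem}
\label{thm:main}
Let $\Lambda$ be a sublattice of $\Z^D$ of finite index $n$, let $\rho > 0$, and let $\cC$ be a stabilizer code of length $mn$ with at least one logical qubit. Assume that:
\begin{itemize}
\item each vertex of $\Z^D/\Lambda$ carries $m$ of the qubits;
\item the vertices on which any one generator acts lie in a ball of radius $\rho$.
\end{itemize}
Then the minimum distance of $\cC$ satisfies $d < m\sqrt{\gamma_D}\,(1+4\rho)\,n^{\frac{D-1}{D}}$.
\end{theorem}

The balls may be closed, and may be centred anywhere in $\R^D/\Lambda$.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma involves no lattice.

\begin{lemma}
\label{lem:slab}
Consider a stabilizer code with at least one logical qubit, and let $\delta > 0$. Give each qubit a real height, in such a way that two qubits in the support of the same generator have heights differing by at most $\delta$. Then, for some $t \in \R$, there is a non-trivial logical operator supported on the qubits with height in $(t-\delta, t]$.
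\end{lemma}

\textit{Proof:} Choose $x \in S^\perp \setminus S$ so that the largest height $t$ in its support is as small as possible. Let $M$ be the set of qubits of height at most $t-\delta$, and let $W = \{ s|_M \mid s \in S \}$.

Suppose that $y \in V_M$ is orthogonal to $W$. Then $y \in S^\perp$ by \eqref{eq:restriction}. All the qubits of $M$ are lower than $t$, so the choice of $x$ forces $y \in S$. Hence $\omega(x|_M,y) = \omega(x,y) = 0$. This shows that $x|_M$ lies in the double orthogonal of $W$ in $V_M$, which is $W$.

So $x|_M = s|_M$ for some sum of generators $s$. Omitting from this sum the generators that do not meet $M$ leaves $s|_M$ unchanged, and those that remain act only at heights at most $t$. Then $x+s \in S^\perp \setminus S$ vanishes both on $M$ and above height $t$. \qed

\vspace{0.15cm}
The second lemma involves no code.

\begin{lemma}
\label{lem:height}
For every non-zero $u \in \Lambda^*$, there is a height function $h : \Z^D/\Lambda \to \R$ such that:
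\begin{itemize}
\item[(i)] $|h(v)-h(v')| \leq \|u\|\,\dist(v,v')$ for all vertices $v, v'$;
\item[(ii)] for all $t \in \R$ and $\delta > 0$, fewer than $n(2\delta + \|u\|)$ vertices have their height in $(t-\delta,t]$.
\end{itemize}
\end{lemma}

\textit{Proof:} The map $\chi(v) = \langle u,v \rangle \bmod 1$ is a homomorphism from $\Z^D/\Lambda$ to $\R/\Z$. Its image is a finite subgroup, hence equal to $\frac{1}{q}\Z/\Z$ for some integer $q \geq 1$, and each point of the image has $n/q$ preimages. Evaluating $\chi$ at the standard basis vectors shows that the coordinates of $u$ lie in $\frac{1}{q}\Z$, so $\|u\| \geq 1/q$.

Let $h(v)$ be the distance from $\chi(v)$ to the point $\frac{1}{4q}$ on the circle $\R/\Z$. Property (i) follows from the triangle and Cauchy-Schwarz inequalities, applied to representatives of $v$ and $v'$ that realise $\dist(v,v')$.

For each vertex $v$, we have $h(v) = \frac{|4j-1|}{4q}$ for some integer $j$ with $\chi(v) = \frac{j}{q} \bmod 1$. As $j$ runs through $0,1,-1,2,-2,\ldots$, the number $|4j-1|$ runs through $1,3,5,7,9,\ldots$ without repetition. So $h(v)$ determines $\chi(v)$, and at most $n/q$ vertices share any given height. Moreover, distinct heights are at least $\frac{1}{2q}$ apart, so $(t-\delta,t]$ contains fewer than $2q\delta+1$ of them. The number of vertices in (ii) is thus less than
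\[ \frac{n}{q}\,(2q\delta+1) = n\Big(2\delta + \frac{1}{q}\Big) \leq n(2\delta+\|u\|). \]
\qed

\vspace{0.15cm}
\textit{Proof of Theorem~\ref{thm:main}:} Take $u$ as in \eqref{eq:hermite} and $h$ as in Lemma~\ref{lem:height}, and give each qubit the height of its vertex. Two vertices on which the same generator acts are at distance at most $2\rho$. By (i), Lemma~\ref{lem:slab} therefore applies with $\delta = 2\rho\|u\|$. By (ii), the operator it provides acts on fewer than $n(4\rho+1)\|u\|$ vertices, so
\[ d < mn\,(1+4\rho)\,\|u\| \leq m\sqrt{\gamma_D}\,(1+4\rho)\,n^{\frac{D-1}{D}}. \]
\qed


\section{Minimum distance bound for Abelian 2BGA codes}
\label{sec:2BGA}

We keep the notation of Section~\ref{sec:codes}. The embedding used below is that of \cite[Section 4]{AGRSZ25}, which we recall in order to be self-contained.

\begin{theorem}
\label{thm:2BGA}
Consider an Abelian 2BGA code of length $2n$ with at least one logical qubit, defined by non-empty sets $A$ and $B$ with $w = |A|+|B| \geq 3$. With $D = w-2$, its minimum distance satisfies $d < 10\sqrt{\gamma_D}\,n^{\frac{D-1}{D}}$.
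\end{theorem}

\textit{Proof:} Fix $a_0 \in A$ and $b_0 \in B$. Let $c_1,\ldots,c_D$ list the non-zero elements of $A-a_0$, followed by those of $B-b_0$. Place the left qubit $g$ at the site $g+a_0 \in G$ and the right qubit $g$ at the site $g+b_0$. Each site then carries two qubits, and each generator acts within a set of sites
\begin{equation}
\label{eq:star}
\{z,\ z \pm c_1,\ \ldots,\ z \pm c_D\},
\end{equation}
where $z = g$ for the $X$-generator $g$, and $z = g+a_0+b_0$ for the $Z$-generator $g$.

Define $\Psi : \Z^D \to G$ by $\Psi(v) = \sum_i v_i c_i$, and let $H$ be its image. By \eqref{eq:star}, every generator acts within one coset of $H$. The restrictions of a non-trivial logical operator to the cosets therefore all lie in $S^\perp$, and one of them, say the restriction to $z_0+H$, is not in $S$. Let $\cC'$ be the code on this coset defined by the generators that act within it. Its non-trivial logical operators are exactly those of the original code that are supported in $z_0+H$. Hence $\cC'$ has at least one logical qubit, and its distance $d'$ is at least $d$.

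The map $v \mapsto z_0+\Psi(v)$ identifies $\Z^D/\ker\Psi$ with the coset. Under this identification, each set \eqref{eq:star} with $z \in z_0+H$ lies in a ball of radius $1$. Theorem~\ref{thm:main} with $m=2$ and $\rho=1$ now gives
\[ d \leq d' < 10\sqrt{\gamma_D}\,|H|^{\frac{D-1}{D}} \leq 10\sqrt{\gamma_D}\,n^{\frac{D-1}{D}}. \]
\qed


\begin{thebibliography}{AGRSZ25}

\bibitem[AGRSZ25]{AGRSZ25}
F.~Arnault, P.~Gaborit, W.~Rozendaal, N.~Saussay, and G.~Zémor.
A variant of the Bravyi-Terhal bound for arbitrary boundary conditions.
arXiv:2502.04995, 2025.

\bibitem[B11]{B11}
S.~Bravyi.
Subsystem codes with spatially local generators.
\textit{Physical Review A}, 83:012320, 2011.

\bibitem[BCG$^+$24]{BCG24}
S.~Bravyi, A.~W. Cross, J.~M. Gambetta, D.~Maslov, P.~Rall, and T.~J. Yoder.
High-threshold and low-overhead fault-tolerant quantum memory.
\textit{Nature}, 627:778--782, 2024.

\bibitem[BK22]{BK22}
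N.~Baspin and A.~Krishna.
Connectivity constrains quantum codes.
\textit{Quantum}, 6:711, 2022.

\bibitem[BPT10]{BPT10}
S.~Bravyi, D.~Poulin, and B.~Terhal.
Tradeoffs for reliable quantum information storage in 2D systems.
\textit{Physical Review Letters}, 104:050503, 2010.

\bibitem[BT09]{BT09}
S.~Bravyi and B.~Terhal.
A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes.
\textit{New Journal of Physics}, 11:043029, 2009.

\bibitem[H16]{H16}
J.~Haah.
Algebraic methods for quantum codes on lattices.
arXiv:1607.01387, 2016.

\bibitem[LP24]{LP24}
H.-K. Lin and L.~P. Pryadko.
Quantum two-block group algebra codes.
\textit{Physical Review A}, 109:022407, 2024.

\bibitem[WP22]{WP22}
R.~Wang and L.~P. Pryadko.
Distance bounds for generalized bicycle codes.
\textit{Symmetry}, 14(7):1348, 2022.

\bibitem[Z26]{Z26}
X.~Zou.
Tilting the three-dimensional toric code for distance-optimal lattices and their memory costs.
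arXiv:2611.37781, 2026.

\end{thebibliography}

\end{document}
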